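\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathtt{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Ex}{\mathbf{E}}

\title{The Price of Coherence for Sample-based Explainers\\ Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explainer is coherent when no instance can satisfy two explanations given for different classes. The known tractable ways of explaining a whole dataset coherently give no guarantee on the length of explanations. We provide one that holds for every black-box classifier and for each instance separately. On a dataset of $m$ instances, a deterministic polynomial-time algorithm that queries the classifier finds coherent explanations, each at most $4\log_2(2m)$ times as long as the shortest sufficient reason of its instance over the \emph{whole feature space}. A randomised variant has expected ratio $(1+\varepsilon)(1+\ln m)$, whose leading constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both bounds extend to feature costs that vary between instances. For such costs we prove, with no complexity assumption, that coherence forces a logarithmic ratio on every explainer making polynomially many queries. Without queries the ratio is linear in $m$. Finally, short explanations can be learnt for unseen instances under any distribution. The number of examples needed to make conflicts rare is only linear in the average length of a shortest sufficient reason, and is optimal up to a logarithmic factor.
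\end{abstract}

\section{Introduction}

A person affected by the decision of a classifier is often given a \emph{sufficient reason}: a few feature values which are claimed to determine the outcome. When the claim holds throughout the feature space, we call the explanation \emph{real}. Short real explanations are out of reach for general classifiers. Even for a classifier given as a circuit, no polynomial-time algorithm finds one whose length is bounded by a function of the optimum, unless $\mathrm{P}=\mathrm{NP}$ \cite{BKLST}. Sample-based explainers therefore check the claim on a dataset only \cite{Amgoud,AMT,CA,MLM}.

This shortcut lets explanations contradict each other. If no animal in the dataset has both milk and feathers, then ``milk, hence mammal'' and ``feathers, hence bird'' both pass the check, although one of them must be false. The \emph{Coherence} axiom forbids such pairs. It cannot be combined with subset-minimality on the sample when every instance has to be explained \cite{Amgoud,ACD}. Amgoud, Cooper and Debbaoui \cite{ACD} accordingly gave up minimality and obtained the first tractable sample-based explainers that are coherent and always answer. They also observed how long the answers can be: one of their explanations mentions 14 features out of 16. They ended by asking how much of the real explanations a tractable coherent explainer can recover.

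We study this question in terms of length. The shortest real explanations are coherent, so they are a natural standard for a coherent explainer to meet. Can every instance receive, in polynomial time, an explanation that is coherent with all the others and nearly as short as its own shortest real one? There are two obstacles. The standard cannot be computed, and Coherence couples the instances, so that shortening one explanation may lengthen many others. We show that the answer is nevertheless positive, and we determine the loss. For a dataset of $m$ instances over $n$ features, our results are the following.

\begin{itemize}
\item We give a deterministic polynomial-time coherent explainer that is within a factor $4\log_2(2m)$ of the shortest real explanation of \textbf{every instance}, for \textbf{every classifier}. Each instance may have its own feature costs. A randomised variant has expected ratio $(1+\varepsilon)(1+\ln m)$.
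\item The constant in front of $\ln m$ is optimal in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if Coherence is weakened to validity on the dataset.
\item With instance-dependent costs, every coherent explainer making polynomially many queries has ratio $\Omega(\log m)$, \textbf{whatever its running time}. If only validity is required, ratio $1$ needs no query. The logarithm is thus a price of Coherence itself.
\item Explainers that see only the dataset, including the three tractable coherent explainers of \cite{ACD}, have ratio $\Omega(m)$.
\item The guarantee extends to growing datasets, with few revisions, and to \textbf{unseen instances}. After $m$ examples from any distribution, two new instances that are explained separately contradict each other with probability $O(\bar r\log n/m)$, where $\bar r$ is the mean length of a shortest real explanation. This is optimal up to the factor $\log n$.
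\end{itemize}

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:upper} constructs the explainers and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:beyond} treats growing datasets and unseen instances, and Section~\ref{sec:example} works through an example. Section~\ref{sec:disc} discusses the scope of the results and Section~\ref{sec:related} relates them to earlier work. The proofs are collected in the appendices.

\section{Sample-based Explainers and Their Cost}\label{sec:back}

We follow the terminology of \cite{ACD}. There is a set $\F$ of $n\ge2$ \emph{features}, each with a finite domain. A \emph{literal} is a pair $(f,v)$ with $v$ in the domain of $f$. A set of literals is \emph{consistent} if it gives no feature two values, and it is an \emph{instance} if it gives each feature exactly one. The instances form the \emph{feature space}. We write $x(f)$ for the value of $f$ in an instance $x$, and
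\[
x[S]=\{(f,x(f)) : f\in S\},\qquad \Delta(x,y)=\{f\in\F : x(f)\ne y(f)\}.
\]
A \emph{classifier} $\kappa$ is a non-constant map from the feature space to a finite set of classes. Two instances are \emph{opposed} if their classes differ. A \emph{dataset} $\D$ is a set of $m\ge2$ instances, given with their classes.

The explainers that we build return one explanation $E_x$ for each $x\in\D$. They therefore satisfy the \emph{Success} axiom of \cite{ACD}, which asks that every instance be explained. Table~\ref{tab:axioms} states the other axioms that we need, in this notation.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\emph{Feasibility} & $E_x\subseteq x$ for all $x\in\D$.\\
\emph{Validity} & $E_x\not\subseteq y$ for all opposed $x,y\in\D$.\\
\emph{Coherence} & $E_x\cup E_y$ is inconsistent for all opposed $x,y\in\D$.\\
\bottomrule
\end{tabular}
\caption{Axioms from \cite{ACD}, for one explanation per instance.}\label{tab:axioms}
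\end{table}

\begin{definition}
A family $(E_x)_{x\in\D}$ is \emph{coherent} if it satisfies Feasibility and Coherence. A set $R\subseteq x$ is a \emph{real explanation} of $x$ if every instance of the feature space that contains $R$ has class $\kappa(x)$. A subset-minimal real explanation is a \emph{prime implicant}.
\end{definition}

\begin{property}\label{p:basic}
Let $x,y$ be instances and $S,T\subseteq\F$.
\begin{enumerate}
\item $x[S]$ is a real explanation iff $S$ meets $\Delta(x,z)$ for every instance $z$ opposed to $x$.
\item $x[S]\cup y[T]$ is inconsistent iff $S\cap T\cap\Delta(x,y)\ne\emptyset$.
\item Every coherent family satisfies Validity, and every family of real explanations is coherent.
\end{enumerate}
\end{property}

A feature that one user finds clear may be obscure to another. We therefore let each instance $x$ come with positive integer \emph{costs} $c_x(f)$, written in unary. We put $c_x(x[S])=c_x(S)=\sum_{f\in S}c_x(f)$. Under \emph{unit costs} this is the number of literals. Our standard of comparison is
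\[
\opt(x)=\min\{c_x(R) : R\text{ is a real explanation of }x\}\ \ge 1 .
\]

An explainer receives $\D$ and the costs. It may \emph{query} $\kappa$ at any instance, in one step, and it knows nothing else about $\kappa$. In particular it does not know $\opt(x)$. A randomised explainer may draw uniform real numbers.

\begin{definition}
An explainer has \emph{ratio} $\alpha$ if, for every classifier, it returns a coherent family with $c_x(E_x)\le\alpha\,\opt(x)$ for all $x\in\D$. A randomised explainer must do so with probability at least $2/3$. It has \emph{expected ratio} $\alpha$ if its output is always coherent and $\Ex[c_x(E_x)]\le\alpha\,\opt(x)$ for all $x\in\D$.
\end{definition}

By Property~\ref{p:basic}, an exhaustive search of the feature space gives ratio $1$. We ask what remains possible with polynomial resources.

\section{Tractable Explainers of Logarithmic Ratio}\label{sec:upper}

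Each instance will hold a fractional explanation, that is, a weight on each feature. When two opposed instances put their weight in different places, one query produces a counterexample to one of them. The weights are updated so that each instance can receive only a few counterexamples. Once no such pair is left, all the weights are rounded together.

\subsection{Fractional Explanations}

Fix a rational $\eta\in(0,1/2]$ and let $\ell=\lceil\log_2 n\rceil$. For $u:\F\to\mathbb{R}_{\ge0}$ we write $u(S)=\sum_{f\in S}u(f)$.

\begin{definition}\label{d:state}
The \emph{state} of an instance $x$ consists of a budget $b_x$, scores $w_x(f)$ for $f\in\F$, and a counter $t_x$. Initially $b_x=1$, all scores are $1$, and $t_x=0$. The \emph{weights} of $x$ are
\[
u_x(f)=\frac{b_x}{1-\eta}\cdot\frac{w_x(f)}{c_x(f)\,w_x(\F)}\quad\text{if }c_x(f)\le b_x,
\qquad u_x(f)=0\quad\text{otherwise.}
\]
A \emph{counterexample} for $x$ is an instance $z$ opposed to $x$ with $u_x(\Delta(x,z))<1$. To \emph{update} $x$ with a counterexample $z$:
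\begin{enumerate}
\item multiply $w_x(f)$ by $1+\eta/c_x(f)$ for each $f\in\Delta(x,z)$ with $c_x(f)\le b_x$, and add $1$ to $t_x$;
\item if now $t_x>2b_x\ell/\eta^2$, multiply $b_x$ by $1+\eta$, and reset the scores to $1$ and $t_x$ to $0$.
\end{enumerate}
\end{definition}

The weights always satisfy $\sum_f c_x(f)u_x(f)\le b_x/(1-\eta)$. The update is a multiplicative rule of the kind used in \cite{Littlestone,BG}. Its analysis holds however the counterexamples are chosen.

\begin{proposition}\label{pr:updates}
Along any sequence of updates of $x$, we have $b_x\le(1+\eta)\,\opt(x)$, and the number of updates is at most $7\ell\,\opt(x)/\eta^3$.
\end{proposition}

\subsection{Finding Counterexamples}

Deciding whether a given instance has a counterexample may take exponentially many queries. Coherence only concerns pairs, and for pairs the situation is much better.

\begin{definition}
The \emph{overlap} of two opposed instances $x,y$ is
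\[
\ov(x,y)=\sum_{f\in\Delta(x,y)}\min\{u_x(f),u_y(f)\}.
\]
The pair is \emph{settled} if $\ov(x,y)\ge1$. Its \emph{hybrid} is the instance that takes the value of each feature from whichever of $x,y$ gives that feature the larger weight. Ties go to the lexicographically smaller instance.
\end{definition}

The hybrid does not depend on the order in which the pair is listed. The next property is the constructive form of the intersection lemma for fractional certificates of Kulkarni and Tal \cite[Lemma~6.2]{KT}; see also \cite{AKPVZ}.

\begin{property}\label{p:hybrid}
If $x$ and $y$ are opposed and not settled, then their hybrid is a counterexample for at least one of them.
\end{property}

We obtain the following procedure.

\begin{quote}
\textsc{Settle}. While $\D$ contains an opposed pair that is not settled, query $\kappa$ at its hybrid $z$, and update with $z$ each member of the pair whose class is not $\kappa(z)$.
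\end{quote}

Every query causes an update. By Proposition~\ref{pr:updates}, the procedure stops after at most $7\ell\eta^{-3}\sum_{x\in\D}\opt(x)$ queries. Undiscovered counterexamples may well remain, but they do not affect what follows.

\subsection{Rounding}

By Property~\ref{p:basic}, two opposed instances must select a \emph{common} feature on which they differ. All instances therefore share the same random choices, as in correlated rounding \cite{KlT}.

\begin{definition}
Let $\lambda>0$, and draw independent uniform \emph{thresholds} $\theta_f\in(0,1]$ for $f\in\F$. The \emph{rounding} of $u_x$ is $S_x=\{f : \theta_f\le\lambda u_x(f)\}$. An opposed pair $x,y$ is \emph{uncovered} if $S_x\cap S_y\cap\Delta(x,y)=\emptyset$.
\end{definition}

\begin{proposition}\label{pr:round}
Fix the states, and let $Y_x=\prod_{f\in S_x}(1+c_x(f)/b_x)$.
\begin{enumerate}
\item A settled pair is uncovered with probability at most $e^{-\lambda}$. This holds for arbitrary non-negative weights.
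\item $\Ex[c_x(S_x)]\le\lambda b_x/(1-\eta)$.
\item $c_x(S_x)\le b_x\log_2Y_x$ and $\Ex[Y_x]\le e^{\lambda/(1-\eta)}$.
\item If $\eta=1/10$ and $\lambda=\ln(1/\varepsilon)$ with $0<\varepsilon<1$, then $c_x(S_x)>\frac52 b_x\log_2(1/\varepsilon)$ with probability at most $\varepsilon$.
\end{enumerate}
\end{proposition}

Good thresholds can be found deterministically, which gives our main result.

\begin{theorem}\label{th:main}
There is a deterministic polynomial-time explainer that, for every classifier, dataset and costs, returns a coherent family with
\[
c_x(E_x)\le 4\log_2(2m)\cdot\opt(x)\qquad\text{for all }x\in\D .
\]
It makes $O\big(\log n\cdot\sum_{x\in\D}\opt(x)\big)$ queries.
\end{theorem}

Rounding more sparsely and then repairing the uncovered pairs improves the constant.

\begin{theorem}\label{th:sharp}
For every $\varepsilon\in(0,1]$ there is a randomised polynomial-time explainer of expected ratio $(1+\varepsilon)(1+\ln m)$.
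\end{theorem}

\subsection{A Surrogate with Short Prime Implicants}

The surrogate explainers of \cite{ACD} fit a simple classifier to the dataset and then explain that classifier exactly. Our explanations can be given the same form. Moreover, the surrogate can be made to agree with $\kappa$ on everything that the explainer has seen.

\begin{theorem}\label{th:surrogate}
There is a deterministic polynomial-time algorithm, with the query bound of Theorem~\ref{th:main}, that returns a decision list $\sigma$ and a coherent family $(E_x)_{x\in\D}$ with the following properties. Let $\D^*$ consist of $\D$ and all queried instances.
\begin{itemize}
\item $\sigma$ agrees with $\kappa$ on $\D^*$.
\item Each $E_x$ is a prime implicant of $x$ for $\sigma$.
\item $c_x(E_x)\le4\log_2(2|\D^*|)\cdot\opt(x)$, where $\opt$ still refers to $\kappa$.
\end{itemize}
\end{theorem}

Under unit costs $|\D^*|=O(mn\log n)$, so this ratio is $O(\log(mn))$.

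\section{Limits of Coherent Explainers}\label{sec:lower}

\subsection{Explainers with Few Queries}

The dataset alone does not reveal which instances are entitled to short explanations.

\begin{theorem}\label{th:few}
For all integers $N\ge1$ and $g\ge2$ there is a dataset with two classes, unit costs, $m=2gN$ and $n=2N+1$, on which every randomised explainer making at most $g/4$ queries has ratio at least $N/3$.
\end{theorem}

Thus ratio $\alpha$ requires $\Omega(m/\alpha)$ queries in the worst case. Taking $g=2$, an explainer that makes no query has ratio at least $m/12$. This applies to the trivial and irrefutable explainers of \cite{ACD}, and to every surrogate explainer trained on $\D$, even when we select the shortest of the explanations that they offer.

\subsection{Polynomial-time Explainers}

The standard reduction from set cover shows that the leading constant in Theorem~\ref{th:sharp} cannot be lowered.

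\begin{theorem}\label{th:np}
Let $0<\varepsilon<1$. Under unit costs, no deterministic polynomial-time explainer has ratio $(1-\varepsilon)\ln m$ for all large $m$, unless $\mathrm{P}=\mathrm{NP}$. No randomised one has this expected ratio, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements remain true if Coherence is weakened to Validity.
\end{theorem}

\subsection{Explainers with Unlimited Time}

If only Validity is required, the obstacle in Theorem~\ref{th:np} is purely computational. A cheapest explanation of $x$ that is valid on $\D$ costs at most $\opt(x)$, and an exact solver finds it without any query. Our next result shows that no solver can do the same for Coherence.

\begin{theorem}\label{th:uncond}
There is an absolute constant $\beta>0$ such that, for every integer $\gamma\ge1$, there are arbitrarily large datasets with the following properties. They have two classes, at most $m^2$ binary features, and costs at most $m^2$. On each of them, every randomised explainer making at most $m^\gamma$ queries has ratio at least $(\beta/\gamma)\log_2m$, whatever its running time.
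\end{theorem}

The proof builds a dataset from subspaces of a binary vector space. Either class can be given cheap real explanations, but no coherent family is cheap for both classes. The cheap explanations are then hidden, so that polynomially many queries cannot tell which class has them.

Theorems~\ref{th:main} and~\ref{th:uncond} together show that, for general costs, the best ratio attainable with polynomially many queries is $\Theta(\log m)$.

\section{Beyond a Fixed Dataset}\label{sec:beyond}

\subsection{Growing Datasets}

The Monotonicity axiom of \cite{ACD} asks that an explanation survive every enlargement of the dataset. Together with Feasibility and Validity, it forces explanations to be real. Our explainer satisfies a quantitative substitute: the number of times that an explanation is revised is bounded independently of the number of later arrivals.

\begin{theorem}\label{th:stream}
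Let $m$ and $\delta\in(0,1)$ be given, and let a fixed sequence of $m$ instances be revealed one at a time. A randomised polynomial-time algorithm maintains explanations for the instances revealed so far such that:
\begin{itemize}
\item with probability at least $1-\delta$, after every arrival the family is coherent and $c_x(E_x)\le3\log_2(m^3/\delta)\,\opt(x)$ for all $x$ present;
\item the explanation of $x$ changes $O(\opt(x)\log n)$ times in total.
\end{itemize}
\end{theorem}

\subsection{Unseen Instances}

After deployment, each new instance should be explained once, without reference to the other new instances. Two such instances never meet in \textsc{Settle}, and yet we want their explanations to be inconsistent whenever they are opposed.

Let $\mu$ be any distribution on the feature space, and let the costs $c_x$ be a fixed function of $x$. Put $\bar r=\Ex_{x\sim\mu}[\opt(x)]$.

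\begin{definition}
An \emph{explanation rule} assigns a set $E(x)\subseteq x$ to every instance $x$ of the feature space. Its \emph{incoherence} is the probability, for independent $x,y\sim\mu$, that $x$ and $y$ are opposed and $E(x)\cup E(y)$ is consistent.
\end{definition}

The incoherence also bounds the probability that $y$ is opposed to $x$ and satisfies $E(x)$.

\begin{theorem}\label{th:unseen}
Let $0<\varepsilon<1$. From $m$ independent examples drawn from $\mu$ and $O(m^2)$ queries, a randomised polynomial-time algorithm constructs an explanation rule such that:
\begin{itemize}
\item $E(x)$ is computed from $x$ in polynomial time with at most $m+1$ queries;
\item $c_x(E(x))\le3\log_2(1/\varepsilon)\,\opt(x)$ for every $x$ in the feature space;
\item the expected incoherence is at most $3\varepsilon+O(\bar r\log n/m)$.
\end{itemize}
The hidden constants are absolute, and the algorithm does not need to know $\bar r$.
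\end{theorem}

So $O(\bar r\log n/\varepsilon)$ examples give expected incoherence $4\varepsilon$. By comparison, learning an accurate surrogate can take $2^{\Omega(\bar r)}$ examples and queries, as it does for a random function of $\bar r$ uniform bits. The rate in Theorem~\ref{th:unseen} is nearly the best possible.

\begin{theorem}\label{th:unseenlb}
Let $\alpha,q\ge1$, let $k\ge2$ be an integer, and let $m\ge n\ge4\alpha k\lceil\log_2(4q)\rceil$. Consider a randomised algorithm that constructs an explanation rule from $m$ examples over $n$ binary features with unit costs. Suppose that it always ensures $|E(x)|\le\alpha\,\opt(x)$, and that constructing the rule and evaluating it once take at most $q$ queries. Then its expected incoherence is at least $k/(16m)$ for some $\kappa$ and $\mu$ with $\bar r\le2k$.
\end{theorem}

\section{Worked Example}\label{sec:example}

We use a miniature of the zoo example of \cite{ACD}. The features are (milk, feathers, fins) and costs are unit. The dataset contains the mammal \emph{antelope} $=(1,0,0)$, the bird \emph{crow} $=(0,1,0)$ and the fish \emph{carp} $=(0,0,1)$. The classifier $\kappa$ answers bird if there are feathers, otherwise mammal if there is milk, and otherwise fish. Thus $\opt$ is $1$ for \emph{crow} and $2$ for \emph{antelope}. The classifier $\kappa'$ that tests milk before feathers agrees with $\kappa$ on the dataset and exchanges these two values.

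To keep the arithmetic short, we choose weights by hand. Suppose that \emph{antelope} has weights $(0.9,0.2,0)$ and \emph{crow} has weights $(0.3,1,0)$. Their overlap is $0.3+0.2<1$. The hybrid takes milk from \emph{antelope} and feathers from \emph{crow}, so it is $(1,1,0)$. Since $\kappa$ calls it a bird, it is a counterexample for \emph{antelope}, whose score for feathers rises. Under $\kappa'$, the same query would have raised the score of \emph{crow} for milk.

Now suppose that the three animals have weights $(1,1,0)$, $(0.3,1,0)$ and $(1,1,0.2)$. All pairs are settled. With $\lambda=3$ and thresholds $(0.95,0.5,0.8)$, rounding gives
\[
\{(\text{milk},1),(\text{feathers},0)\},\qquad
\{(\text{feathers},1)\},\qquad
\{(\text{milk},0),(\text{feathers},0)\}.
\]
These explanations are coherent. In this example they are also the shortest real ones.

\section{Discussion}\label{sec:disc}

Table~\ref{tab:summary} collects the bounds. Giving up subset-minimality, as recommended in \cite{ACD}, does not mean giving up a guarantee on length. In polynomial time, the best expected ratio is $\ln m$ to leading order with Coherence or without it. What Coherence requires is access to the classifier, and that access reduces the ratio from linear to logarithmic.

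\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Resources & Validity only & Coherence\\
\midrule
No queries, unlimited time & $1$ & $\Omega(m)$\\
Polynomially many queries, unlimited time & $1$ & $\Theta(\log m)$\\
Polynomial time (expected ratio) & $(1\pm\varepsilon)\ln m$ & $(1\pm\varepsilon)\ln m$\\
\bottomrule
\end{tabular}
\caption{Best worst-case ratio. The lower bound in the second row uses instance-dependent costs. Those in the third row assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.}\label{tab:summary}
\end{table}

Three limits of these results should be kept in mind. First, our explanations compete with the real ones in length, but need not be real themselves. We do not maximise the number of real explanations returned, which is how the question in \cite{ACD} is literally phrased. Second, the minimality in Theorem~\ref{th:surrogate} refers to the surrogate; minimality on $\D$ is excluded by \cite[Theorem~1]{ACD}. Third, the guarantee is informative only when $\opt(x)\log m$ is well below the cost of the whole instance. It matters most for sparse or clustered data, where no small common set of features tells the instances apart.

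\section{Related Work and Conclusion}\label{sec:related}

The conflict between Success, Coherence and minimality was identified in \cite{Amgoud}. The explainers of \cite{AMT} resolve it by sometimes not answering, those of \cite{CA} by dropping Coherence, and those of \cite{ACD} by dropping minimality. A separate line of work seeks short explanations that are valid on a dataset \cite{RS,AC,MLM,LMM}, including online \cite{AC}. It treats instances one at a time and does not impose Coherence. Sample-based explanations that remain valid as the sample grows are characterised in \cite{MBMM}.

For black boxes, Anchors \cite{RSG} searches heuristically for explanations of high precision. Blanc, Lange and Tan \cite{BLT} obtain high precision under the uniform distribution, with length polynomial in the average certificate complexity. Real explanations of monotone classifiers can be found with few queries \cite{BKLT}. Distributional measures of the consistency of an explainer are studied in \cite{DFM}. To our knowledge, no earlier polynomial-time explainer for arbitrary classifiers combines Success and Coherence with a non-trivial bound relative to each instance's own optimum.

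Several of our tools are known. Real explanations are the certificates of query complexity. The overlap inequality for fractional certificates is due to Kulkarni and Tal \cite{KT}. Ambainis et al.\ \cite{AKPVZ} use it to equate adversary bounds for total functions, and each block of the dataset in Theorem~\ref{th:few} is their ``greater than half'' partial function. Certificate games \cite{CGLMS} use shared randomness to make two opposed inputs select a common coordinate. Those works assume full knowledge of the function. Our contribution is to show that the overlap condition can be reached with few queries, at a cost tied to each instance, without ever computing a fractional certificate. We also use multiplicative updates \cite{Littlestone,BG}, correlated rounding \cite{KlT} and conditional expectations \cite{Raghavan}. The random stopping time in Theorem~\ref{th:unseen} comes from online-to-batch conversion \cite{CCG}. Treating the last linear equation separately in the proof of Theorem~\ref{th:uncond} was suggested by lower bounds for affine blocking sets \cite{BDGP}.

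We have shown that every black-box classifier can be explained coherently on a dataset, in polynomial time, at a logarithmic price for each instance. Two questions remain open. Does Theorem~\ref{th:uncond} hold under unit costs? Can the leading constant of Theorem~\ref{th:sharp} be achieved for all instances simultaneously, and not only in expectation?

\appendix

\section{Proofs of Properties}

\begin{proof}[Proof of Property~\ref{p:basic}]
An instance $z$ contains $x[S]$ iff $S\cap\Delta(x,z)=\emptyset$, which gives the first item. The union $x[S]\cup y[T]$ gives two values to exactly the features of $S\cap T\cap\Delta(x,y)$, which gives the second.

If $E_x\subseteq y$ and $E_y\subseteq y$, then $E_x\cup E_y$ is consistent. So coherent families satisfy Validity. If the union of real explanations of $x$ and $y$ is consistent, then some instance $z$ contains it, and $\kappa(x)=\kappa(z)=\kappa(y)$.
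\end{proof}

\begin{proof}[Proof of Property~\ref{p:hybrid}]
Let $z$ be the hybrid. The sets $\Delta(x,z)$ and $\Delta(y,z)$ partition $\Delta(x,y)$. On the first we have $u_x\le u_y$, and on the second $u_y\le u_x$. Hence
\[
u_x(\Delta(x,z))+u_y(\Delta(y,z))=\ov(x,y)<1,
\]
and both terms are less than $1$. Since $\kappa(x)\ne\kappa(y)$, the instance $z$ is opposed to $x$ or to $y$.
\end{proof}

\section{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{pr:updates}]
We drop the subscript $x$. A \emph{phase} is a period during which the budget $b$ is constant. Let $x[R]$ be a cheapest real explanation, and consider a phase with $b\ge\opt(x)=c(R)$.

Step~1 of an update with $z$ increases $w(\F)$ by
\[
\eta\sum_{f\in\Delta(x,z),\ c(f)\le b}\frac{w(f)}{c(f)}
=\frac{\eta(1-\eta)}{b}\,w(\F)\,u(\Delta(x,z))
<\frac{\eta(1-\eta)}{b}\,w(\F).
\]
After $t$ such steps in the phase, we therefore have $b\ln w(\F)\le b\ln n+t(\eta-\eta^2)$.

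By Property~\ref{p:basic}, each set $\Delta(x,z)$ contains some $f\in R$, and $c(f)\le b$. So each step increases $\sum_{f\in R}c(f)\ln w(f)$ by at least $c(f)\ln(1+\eta/c(f))\ge\eta-\eta^2/2$. Since $1\le w(f)\le w(\F)$ for all $f$, we get
\[
t(\eta-\eta^2/2)\le\sum_{f\in R}c(f)\ln w(f)\le b\ln w(\F)\le b\ln n+t(\eta-\eta^2).
\]
Hence $t\le2b\ln n/\eta^2\le2b\ell/\eta^2$, and step~2 never ends this phase.

The budget starts at $1\le\opt(x)$ and is raised only when it is below $\opt(x)$. It thus never exceeds $(1+\eta)\opt(x)$. The budgets of all the phases form a geometric sequence with sum at most $(1+\eta)^2\opt(x)/\eta$. A phase contains at most $2b\ell/\eta^2+1\le3b\ell/\eta^2$ updates. The bound follows because $3(1+\eta)^2<7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:round}]
(1) Put $a_f=\lambda\min\{u_x(f),u_y(f)\}$. The features belong to $S_x\cap S_y$ independently, with probabilities $\min\{1,a_f\}$. Since $1-\min\{1,a\}\le e^{-a}$, the pair is uncovered with probability at most $e^{-\lambda\,\ov(x,y)}\le e^{-\lambda}$.

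(2) We have $\Ex[c_x(S_x)]\le\lambda\sum_fc_x(f)u_x(f)\le\lambda b_x/(1-\eta)$.

(3) Every $f\in S_x$ has positive weight, so $c_x(f)\le b_x$. As $1+a\ge2^a$ on $[0,1]$, we get $Y_x\ge2^{c_x(S_x)/b_x}$. By independence,
\[
\Ex[Y_x]\le\prod_f\big(1+\lambda u_x(f)c_x(f)/b_x\big)\le e^{\lambda/(1-\eta)}.
\]

(4) By (3), the event implies $Y_x>\varepsilon^{-5/2}$, while $\Ex[Y_x]\le\varepsilon^{-10/9}$. Markov's inequality bounds its probability by $\varepsilon^{25/18}\le\varepsilon$.
\end{proof}

\section{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Run \textsc{Settle} with $\eta=1/10$. Property~\ref{p:hybrid} and Proposition~\ref{pr:updates} give the query bound. The number of updates is polynomial, because $\opt(x)\le c_x(\F)$ and costs are in unary. Each score and budget is a product of polynomially many short rationals. So the procedure runs in polynomial time, and it ends with all opposed pairs settled.

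Round with $\lambda=\lceil2\ln m\rceil$, and consider
\[
\Phi=\#\{\text{uncovered pairs}\}+\sum_{x\in\D}\frac{Y_x}{2m\,\Ex[Y_x]} .
\]
By Proposition~\ref{pr:round}(1), $\Ex[\Phi]\le\binom m2m^{-2}+\frac12<1$.

The points $\lambda u_x(f)$, for $x\in\D$, cut $(0,1]$ into at most $m+1$ intervals, and $\theta_f$ matters only through the interval containing it. Each $Y_x$, and the indicator that a given pair is uncovered, is a product of functions of single thresholds. So the expectation of $\Phi$, conditional on the intervals of some of the thresholds, is a rational number computable in polynomial time. Fix the thresholds one at a time, always choosing an interval that does not increase this expectation. We end with $\Phi<1$.

No pair is then uncovered, so the sets $E_x=x[S_x]$ form a coherent family. Also $Y_x<2m\,\Ex[Y_x]$ for every $x$. Propositions~\ref{pr:updates} and~\ref{pr:round}(3) give
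\[
\frac{c_x(E_x)}{\opt(x)}
\le\frac{11}{10}\Big(\log_2(2m)+\frac{10}{9}\big(2\log_2m+\log_2e\big)\Big)
\le3.6\log_2m+2.9\le4\log_2(2m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Run \textsc{Settle} with $\eta=1/\lceil4/\varepsilon\rceil$, so that $(1+\eta)/(1-\eta)\le1+\varepsilon$. Round with $\lambda=\ln m$. For each uncovered pair $x,y$, choose $f\in\Delta(x,y)$ with $u_x(f)>0$ and $u_y(f)>0$, and add it to both $S_x$ and $S_y$. Such a feature exists because the pair is settled. The resulting family is always coherent.

An added feature costs $x$ at most $b_x$. The expected number of uncovered pairs containing $x$ is at most $me^{-\lambda}=1$. Therefore
\[
\Ex[c_x(E_x)]\le\frac{b_x\ln m}{1-\eta}+b_x\le\frac{1+\eta}{1-\eta}\,(1+\ln m)\,\opt(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:surrogate}]
Run \textsc{Settle} with $\eta=1/10$ and one extra rule: whenever a previously queried instance is a counterexample for some $x\in\D$, update $x$ with it. Proposition~\ref{pr:updates} still bounds the updates. At the end, all opposed pairs of $\D$ are settled, and $u_x(\Delta(x,z))\ge1$ for every queried $z$ opposed to $x\in\D$.

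Give each $z\in\D^*\setminus\D$ weight $1$ on every feature. If $z$ is opposed to $x\in\D$, then $\ov(x,z)\ge\min\{1,u_x(\Delta(x,z))\}=1$. Two opposed members of $\D^*\setminus\D$ differ on some feature, so they are settled too. Apply the rounding from the proof of Theorem~\ref{th:main} to $\D^*$, with $|\D^*|$ in place of $m$, keeping the terms $Y_x$ only for $x\in\D$. This gives a coherent family $(E_y)_{y\in\D^*}$ with the stated costs. Then delete literals from its members for as long as the family remains coherent.

Let $\sigma$ consist of the rules ``if $E_y$ then $\kappa(y)$'' for $y\in\D^*$, followed by any default class. By Coherence, all these rules that apply to a given instance give the same class. So $\sigma$ agrees with $\kappa$ on $\D^*$, and each $E_x$ is a real explanation for $\sigma$. Let $l\in E_x$. Since $l$ cannot be deleted, $(E_x\setminus\{l\})\cup E_y$ is consistent for some $y\in\D^*$ opposed to $x$. An instance containing this union has class $\kappa(y)$ under $\sigma$. Hence no subset of $E_x\setminus\{l\}$ is a real explanation of $x$ for $\sigma$.
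\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:few}]
Take an address feature with values $1,\dots,g$ and binary features $f_1,\dots,f_{2N}$. The instance $x_{a,i}$ has address $a$, value $1$ on $f_i$, and value $0$ on the other binary features. Its class is $0$ if $i\le N$ and $1$ otherwise. The dataset contains all these instances.

Let $\kappa_0$ return $0$ iff one of $f_1,\dots,f_N$ equals $1$. For $1\le a\le g$, let $\kappa_a$ agree with $\kappa_0$ except at address $a$, where it returns $1$ iff one of $f_{N+1},\dots,f_{2N}$ equals $1$. All these classifiers give the dataset its stated classes. Under $\kappa_0$ we have $\opt(x_{a,i})=1$ for $i\le N$. Under $\kappa_a$ we have $\opt(x_{a,j})\le2$ for $j>N$.

Suppose that the explainer has ratio $\alpha$. Draw $a$ uniformly, and run the explainer on $\kappa_0$ and on $\kappa_a$ with the same random choices. The runs coincide unless the first one queries address $a$, which has probability at most $1/4$. Since $\frac13+\frac13+\frac14<1$, there is an outcome in which the runs coincide and both meet the guarantee. In this outcome the family is coherent, $|E_{x_{a,i}}|\le\alpha$ for $i\le N$, and $|E_{x_{a,j}}|\le2\alpha$ for $j>N$.

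For $i\le N<j$, the instances $x_{a,i}$ and $x_{a,j}$ differ only on $f_i$ and $f_j$. So $(f_j,0)\in E_{x_{a,i}}$ or $(f_i,0)\in E_{x_{a,j}}$. Different pairs $(i,j)$ account for different occurrences of literals. Hence $N^2\le\alpha N+2\alpha N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:np}]
Dinur and Steurer \cite{DS} proved that, for every $\varepsilon'>0$, it is NP-hard to approximate set cover on $N$ elements within a factor $(1-\varepsilon')\ln N$. We may assume that $N$ is large, that each element lies in some set, and that no two elements lie in exactly the same sets.

Introduce one binary feature per set. Let $x$ be the all-zero instance. For each element $e$, let $y_e$ have value $1$ exactly on the sets containing $e$. Let $\kappa(z)=1$ if, for some $e$, the instance $z$ has value $1$ wherever $y_e$ does, and let $\kappa(z)=0$ otherwise. This classifier can be evaluated in polynomial time. The dataset consists of $x$ and all the $y_e$, so $m=N+1$.

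The set $x[S]$ is valid on the dataset iff $S$ is a cover, and in that case it is a real explanation. So $\opt(x)$ is the size of a smallest cover, and $E_x$ yields a cover. This proves the deterministic statement. In the randomised case, Markov's inequality gives $|E_x|\le(1-\varepsilon/2)\ln m\cdot\opt(x)$ with probability at least $\varepsilon/2$. Repeat the run and keep the smallest cover. Finally, $(1-\varepsilon/2)\ln(N+1)\le(1-\varepsilon/4)\ln N$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uncond}]
Let $s$ be sufficiently large in terms of $\gamma$, let $k=2^s$, and let $V=\GF(k)^{12}$. Let $\mathcal U$ be the set of one-dimensional subspaces of $V$ over $\GF(k)$. Its size $M=(k^{12}-1)/(k-1)$ satisfies $k^{11}\le M\le2k^{11}$. From now on, linear algebra is over $\GF(2)$. Each $U\in\mathcal U$ has dimension $s$, and every non-zero vector of $V$ lies in exactly one $U$.

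A \emph{system} is a pair $(A,h)$, where $A:V\to\GF(2)^s$ is linear and $h\in\GF(2)^s$. Its solution set is $B=\{v\in V:Av=h\}$. The system is \emph{live} for $U$ if $A$ is injective on $U$. In that case $B$ has exactly one point in each coset of $U$. A set $S\subseteq V$ is \emph{$U$-thin} if $|S|\le sk/16$ and $S$ has at most one point in each coset of $U$.

\medskip\noindent
\emph{Step 1: if $S$ is $U$-thin, then with probability at least $1/(8k)$ a uniformly random system is live for $U$ and has $B\cap S=\emptyset$.}

Expose the first $s-1$ equations $A'v=h'$, and let $S'$ be the set of their solutions in $S$. Consider three events.
\begin{enumerate}
\item[(a)] $A'$ has rank $s-1$ on $U$. This has probability $\prod_{i=2}^s(1-2^{-i})\ge1/2$.
\item[(b)] $|S'|\le s$. Since $\Ex|S'|=2|S|/k\le s/8$, this fails with probability at most $1/8$.
\item[(c)] No non-empty affinely independent subset of $S'$ has its sum in $U$.
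\end{enumerate}
To bound the failure of (c), note that at most $\binom{|S|}{j-1}$ subsets of $S$ of size $j$ have their sum in $U$. Indeed, $j-1$ of the points determine the coset of the last one, and hence the last one. An affinely independent set of size $j$ lies in $S'$ with probability $(2/k)^j$. So (c) fails with probability at most
\[
\sum_{j\ge1}\binom{|S|}{j-1}\Big(\frac2k\Big)^j=\frac2k\Big(1+\frac2k\Big)^{|S|}\le\frac{2e^{s/8}}{2^s}\le\frac18 .
\]
Thus all three events hold with probability at least $1/4$. Assume that they do.

By (a), $U\cap\ker A'=\{0,v_0\}$ for some $v_0\ne0$. Let $L$ be the span of the differences of points of $S'$. Every non-zero vector of $L$ is the sum of a non-empty subset of a maximal affinely independent subset of $S'$. By (c), $v_0\notin L$. So some linear functional vanishes on $L$ and takes the value $1$ at $v_0$, and this functional is constant on $S'$.

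Write the last equation of the system as $a(v)=h_s$. We have just shown that the conditions
\[
a(v_0)=1,\qquad a(v)+h_s=1\quad\text{for all }v\in S'
\]
can be satisfied together. They are at most $s+1$ linear equations in the unknowns $(a,h_s)$, so they hold with probability at least $2^{-s-1}=1/(2k)$. When they hold, the system is live for $U$ and $B\cap S=\emptyset$. This proves the claim of Step~1.

\medskip\noindent
\emph{Step 2: the dataset.}

Draw $k^3$ independent systems, with solution sets $B_1,\dots,B_{k^3}$. Call $(U,j)$ a \emph{live pair} if system $j$ is live for $U$. For a fixed $U$-thin set $S$, Step~1 and Chernoff's bound show that, except with probability $e^{-k^2/64}$,
\begin{equation}\label{eq:miss}
\text{at least $k^2/16$ indices $j$ have $(U,j)$ live and $B_j\cap S=\emptyset$.}
\end{equation}
There are only $2^{O(s^2k)}$ choices of $(U,S)$. We can therefore fix the systems so that \eqref{eq:miss} holds for every $U$ and every $U$-thin $S$.

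The dataset has an instance $x_U$ of class $0$ for each $U\in\mathcal U$, and an instance $y_j$ of class $1$ for each $j\le k^3$. The binary features are the points of $V$, together with one \emph{marker} for each instance of the dataset. The instance $x_U$ has value $1$ only on its marker. The instance $y_j$ has value $1$ only on its marker and on $B_j$. The costs are as follows.
\begin{itemize}
\item For $x_U$, the points of $V$ and its own marker cost $1$.
\item For $y_j$, the points of $V$ cost $M$, and the marker of $x_U$ costs $1$ whenever $(U,j)$ is not live.
\item Every other cost is $k^{13}$.
\end{itemize}
We have $k^{11}\le m\le k^{12}$. So the number of features and the costs are at most $m^2$.

\medskip\noindent
\emph{Step 3: no coherent family has cost at most $sk/16$ for every $x_U$ and at most $skM$ for every $y_j$.}

Suppose that such a family exists. Both bounds are below $k^{13}$, so no literal of that cost is used. Let $S_U$ and $T_j$ be the sets of points of $V$ used in the explanations of $x_U$ and $y_j$. Then $|S_U|\le sk/16$ and $|T_j|\le sk$.

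The instances $x_U$ and $y_j$ differ on $B_j$ and on their two markers. If $(U,j)$ is live, neither can afford the marker of the other. Coherence therefore gives
\begin{equation}\label{eq:meet}
S_U\cap T_j\cap B_j\ne\emptyset\qquad\text{for every live pair }(U,j).
\end{equation}

Let $P$ be the set of points that lie in $S_U$ for at least $M/k^3$ subspaces $U$. Then $|P|\le sk^4/16\le k^5$. At most $k^{10}\le M/2$ members of $\mathcal U$ contain a non-zero difference of two points of $P$. For every other $U$, the set $S_U\cap P$ is $U$-thin. By \eqref{eq:miss}, at least $Mk^2/32$ live pairs satisfy $S_U\cap P\cap B_j=\emptyset$. By \eqref{eq:meet}, for each of these pairs $S_U\cap T_j$ contains a point outside $P$.

On the other hand, there are $k^3$ indices $j$, each $T_j$ has at most $sk$ points, and a point outside $P$ lies in $S_U$ for fewer than $M/k^3$ subspaces $U$. So there are at most $skM$ such pairs. Since $skM<Mk^2/32$, this is a contradiction.

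\medskip\noindent
\emph{Step 4: hidden explanations.}

Let $r=50\gamma$ and $\delta=k^{-r/2}$. For each instance $p$ of the dataset we draw a random set $R_p\subseteq p$, with all choices uniform and independent.
\begin{itemize}
\item $R_{x_U}$ is the restriction of $x_U$ to its marker and to $r$ random cosets of $U$. Its cost is at most $2rk$.
\item $R_{y_j}$ is the restriction of $y_j$ to the markers of all $x_U$ with $(U,j)$ not live and, if $B_j\ne\emptyset$, to $k$ random points of $B_j$. Its cost is at most $2kM$.
\end{itemize}
Say that an instance $z$ is \emph{close} to $p$ if $\Pr[R_p\subseteq z]>\delta$. This notion does not depend on the outcome of the draw.

We claim that no $z$ is close to both some $x_U$ and some $y_j$. If $(U,j)$ is not live, then $R_{x_U}$ and $R_{y_j}$ always give the marker of $x_U$ the values $1$ and $0$ respectively, so one of the two probabilities is zero. If $(U,j)$ is live, let $\rho$ be the fraction of $B_j$ on which $z$ has value $0$. Since $B_j$ has exactly one point in each coset of $U$,
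\[
\Pr[R_{x_U}\subseteq z]\le\rho^r,\qquad\Pr[R_{y_j}\subseteq z]\le(1-\rho)^k .
\]
If $\rho\le k^{-1/2}$, the first bound is at most $\delta$. Otherwise the second is at most $e^{-\sqrt k}\le\delta$. The claim follows.

Define three classifiers.
\begin{itemize}
\item $\kappa_*(z)=0$ if $z$ is close to some $x_U$, and $\kappa_*(z)=1$ otherwise.
\item $\kappa_0$ returns $0$ on every instance containing some $R_{x_U}$, and agrees with $\kappa_*$ elsewhere.
\item $\kappa_1$ returns $1$ on every instance containing some $R_{y_j}$, and agrees with $\kappa_*$ elsewhere.
\end{itemize}
Each instance of the dataset is close to itself. Moreover, $y_j$ never contains $R_{x_U}$, and $x_U$ never contains $R_{y_j}$. So all three classifiers give the dataset its stated classes. Under $\kappa_0$ we have $\opt(x_U)\le2rk$ for all $U$. Under $\kappa_1$ we have $\opt(y_j)\le2kM$ for all $j$.

Fix an instance $z$. If $\kappa_*(z)=1$, then $z$ is close to no $x_U$. If $\kappa_*(z)=0$, then by the claim $z$ is close to no $y_j$. A union bound gives
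\begin{equation}\label{eq:hide}
\Pr[\kappa_i(z)\ne\kappa_*(z)]\le m\delta\qquad(i=0,1).
\end{equation}

\medskip\noindent
\emph{Step 5: conclusion.}

Suppose that an explainer makes at most $m^\gamma$ queries and has ratio $\alpha=s/(32r)$. Run it on the three classifiers with the same random choices. Its queries on $\kappa_*$ are independent of the sets $R_p$. By \eqref{eq:hide}, its run on $\kappa_i$ differs from its run on $\kappa_*$ with probability at most
\[
m^{\gamma+1}\delta\le k^{12\gamma+12-25\gamma}\le1/k .
\]
Since $\frac13+\frac13+\frac2k<1$, there is an outcome in which the three runs coincide and the guarantee holds for both $\kappa_0$ and $\kappa_1$. The output is then a coherent family of cost at most $2rk\alpha=sk/16$ for every $x_U$, and at most $2kM\alpha\le skM$ for every $y_j$. This contradicts Step~3. Finally, $\alpha=s/(1600\gamma)\ge\log_2m/(19200\gamma)$.
\end{proof}

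\begin{proof}[Proof of Theorem~\ref{th:stream}]
Let $\eta=1/10$, $\varepsilon=\delta/m^3$ and $\lambda=\ln(1/\varepsilon)$. Draw the thresholds once. When an instance arrives, give it the initial state, resume \textsc{Settle} on the enlarged dataset, and output $E_x=x[S_x]$ for all $x$ present. The explanation of $x$ changes only when $x$ is updated, so Proposition~\ref{pr:updates} gives the second item.

The states do not depend on the thresholds. After each arrival, each opposed pair is uncovered with probability at most $\varepsilon$. Likewise each instance exceeds the cost $\frac52b_x\log_2(1/\varepsilon)\le3\log_2(1/\varepsilon)\opt(x)$ with probability at most $\varepsilon$. Both bounds come from Proposition~\ref{pr:round}. There are at most $m^3$ such events in all, and a union bound gives the first item.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unseen}]
Let $\eta=1/10$, and let $x_1,\dots,x_m$ be the examples. For every instance $x$ of the feature space, we define states $\Sigma_0(x),\dots,\Sigma_m(x)$. The state $\Sigma_0(x)$ is the initial one. In round $i$, give $x$ and $x_i$ the states $\Sigma_{i-1}(x)$ and $\Sigma_{i-1}(x_i)$. Suppose that they are opposed and not settled, and that their hybrid $z$ is opposed to $x$. Then $z$ is a counterexample for $x$, by the proof of Property~\ref{p:hybrid}, and $\Sigma_i(x)$ is obtained by updating $x$ with $z$. In every other case $\Sigma_i(x)=\Sigma_{i-1}(x)$. By induction, the map $\Sigma_i$ depends on the sample only through $x_1,\dots,x_i$.

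The algorithm computes and stores $\Sigma_{i-1}(x_i)$ for $i=1,\dots,m$, using $O(m^2)$ queries. It draws $\tau$ uniformly from $\{0,\dots,m-1\}$, and it draws the thresholds. To explain $x$, it queries $\kappa(x)$, computes $\Sigma_\tau(x)$ with at most one query per round, and rounds with $\lambda=\ln(1/\varepsilon)$. It returns $x[S_x]$ if $c_x(S_x)\le\frac52b_x\log_2(1/\varepsilon)$, and the empty explanation otherwise. The first item is clear, and the second follows from $b_x\le\frac{11}{10}\opt(x)$.

Let $\pi_i$ be the probability that two fresh independent instances are opposed and not settled under $\Sigma_i$. It is a function of $x_1,\dots,x_i$. Take a fresh $x\sim\mu$ and condition on $x_1,\dots,x_{i-1}$. The map $\Sigma_{i-1}$ is then fixed, while $x$ and $x_i$ are independent with law $\mu$. With probability $\pi_{i-1}$ they are opposed and not settled, and then their hybrid is opposed to at least one of them. The hybrid is symmetric in the pair, and the pair is exchangeable. So $x$ is updated in round $i$ with conditional probability at least $\pi_{i-1}/2$. Summing over the rounds and applying Proposition~\ref{pr:updates} to $x$, we get
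\[
\frac12\sum_{i=1}^m\Ex[\pi_{i-1}]\le\Ex[\text{number of updates of }x]\le7000\,\ell\,\bar r .
\]
Hence $\Ex[\pi_\tau]\le14000\,\ell\,\bar r/m$.

An opposed pair that is settled under $\Sigma_\tau$ receives explanations with a consistent union only if it is uncovered or one of its two sets is too costly. The thresholds are independent of the states, so this has probability at most $3\varepsilon$ by Proposition~\ref{pr:round}. The expected incoherence is thus at most $\Ex[\pi_\tau]+3\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unseenlb}]
Let $d=\lceil\log_2(4q)\rceil$, and draw independent uniform $d$-subsets $B_1,\dots,B_k$ of $\F$. Let $y_0$ be the all-zero instance, and let $y_i$ have value $1$ exactly on $B_i$. The classifier $\kappa$ returns $1$ exactly on $y_1,\dots,y_k$. To sample from $\mu$, choose each index $i\ge1$ with probability $1/(2m)$ and index $0$ otherwise, and return the instance with that index. Index $0$ has probability at least $1/2$. We have $\opt(y_0)\le k$, so $\bar r\le k+nk/(2m)\le2k$.

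Fix $i\ge1$. With probability $(1-1/(2m))^m\ge1/2$, no example has index $i$. Condition on this event. Let $\kappa^{-i}$ return $1$ exactly on the $y_j$ with $j\notin\{0,i\}$. Run the algorithm on $\kappa^{-i}$, with the same examples and random choices, and let it explain $y_0$. This run is independent of $B_i$ and returns at most $\alpha k$ literals.

The run queries $y_i$ with probability at most $q/\binom nd\le q2^{-d}\le1/4$. Its explanation mentions a feature of $B_i$ with probability at most $\alpha kd/n\le1/4$. If neither happens, then the run on $\kappa$ is identical and $E(y_0)\subseteq y_i$, so $E(y_0)\cup E(y_i)$ is consistent.

Removing the conditioning, this union is consistent with probability at least $1/4$. A fresh pair has indices $(0,i)$ with probability at least $1/(4m)$. Summing over $i$, the expected incoherence, averaged over $B_1,\dots,B_k$, is at least $k/(16m)$. Some choice of these sets attains the average.
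\end{proof}

\end{document}
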